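# Sum Edge Coloring of Simple Graphs within an Additive Constant per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sum edge coloring, the edges of a multigraph are unit jobs that occupy both of their endpoints, and we seek a partition into matchings $M_1,M_2,\ldots$ minimizing $\sum_i i|M_i|$. We prove an analogue of Vizing's theorem for this objective. On a simple graph with $m$ edges and average degree $\bar d$, a randomized polynomial-time algorithm achieves expected cost at most $opt+m+O(m\log^2(2\bar d)/\bar d^{1/5})$. The average completion time is therefore within an additive constant of the optimum, and the constant tends to 1 as $\bar d$ grows. On simple bipartite graphs it tends to 0. The resulting ratio of $1+O(1/\bar d)$ replaces the ratio $1.796+O(\log\bar d/\bar d)$ of Halldórsson, Kortsarz and Sviridenko.

We also give a deterministic algorithm with ratio $1+O(\log(2\bar d)/\bar d)$ on bipartite multigraphs, and $1+O((\mu+\log 2\bar d)/\bar d)$ on multigraphs of maximum multiplicity $\mu$. All bounds are for unit weights and hold against the assignment LP, hence also against the configuration LP.

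**Key Words and Phrases:** Edge Scheduling, Vizing's Theorem, Additive Approximation, LP Rounding

## 1. INTRODUCTION

We study the scheduling of unit-length jobs that each need two specified processors, with the goal of minimizing the sum of completion times (BPSMS). Processors are the vertices of a multigraph $G$ and jobs are its edges. A schedule is then a proper edge coloring with positive integers, and its *cost* is the sum of the colors. We write $opt(G)$ for the minimum cost. The problem models file transfers and data migration [Coffman et al. 1985; Kim 2005], and its bipartite case is a form of open shop scheduling.

When the objective is the *largest* color, the classical answers are additive. A multigraph of maximum degree $\Delta$ can be colored with $\Delta$ colors if it is bipartite [Kőnig 1916], and with $\Delta+\mu$ colors if its maximum multiplicity is $\mu$ [Vizing 1964]. Thus the last job of a simple graph can be finished within one round of the optimum. We ask whether the same is true of the *average* job.

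We first review what is known about the sum objective. The problem is APX-hard on bipartite graphs [Marx 2009]. Greedy scheduling has ratio 2 [Bar-Noy et al. 1998]. Halldórsson, Kortsarz and Sviridenko [2011] obtained 1.8298 by rounding a configuration LP, and $1.796+O(\log\bar d/\bar d)$ on simple graphs of average degree $\bar d$. They noted that no integrality gap close to their ratio was known. For bipartite graphs, Gandhi and Mestre [2009] obtained $\sqrt2$. Each of these guarantees allows the average job a delay proportional to its optimal completion time.

*Related problems.* The closest rounding result is due to Rohwedder and Schnaars [2026], who treat the more general objective of weighted group completion times. They assign edges to blocks of $\tau$ rounds and color each block separately. A job with LP deadline $C$ then finishes by time $(1+14/\tau)C+\tau+14$. For the best choice of $\tau$, this is a delay of order $\sqrt C$.

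Another line of work concerns the number of colors in a minimum sum coloring. It can be taken to be at most $\Delta+1$ in simple graphs [Mitchem et al. 1997; Hajiabolhassan et al. 2000], and $\Delta$ in bipartite multigraphs (see [Cardinal et al. 2010]). Folkman and Fulkerson [1969] studied the possible sizes of color classes in bipartite graphs. Our recoloring lemma is in the spirit of these works. We use it with a palette that grows over time, which turns it into a bound on the cost.

### 1.1 Our results

Throughout, $G=(V,E)$ has $m$ edges, no loops and no isolated vertices. Its degrees are $d_v$, its average degree is $\bar d$, and its maximum multiplicity is $\mu$. We put
$$\kappa=\begin{cases}0&\text{if $G$ is bipartite,}\\ \mu&\text{otherwise.}\end{cases}$$
Let $lp(G)$ be the value of the assignment LP of Section 4. It is at most the value of the configuration LP, which is at most $opt(G)$. It also satisfies $lp(G)\ge m(\bar d+1)/2$. All constants in $O(\cdot)$ are absolute.

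**Theorem 1.1.** *A randomized polynomial-time algorithm finds an edge coloring of expected cost at most*
$$lp(G)+\kappa m+O\!\left(\sqrt\mu\; m\,\frac{\log^2(2\bar d)}{\bar d^{1/5}}\right).$$

On every simple graph, the expected cost is thus $opt(G)+O(m)$. As $\bar d\to\infty$, the average job is late by at most $1+o(1)$ rounds in simple graphs, and by $o(1)$ rounds in simple bipartite graphs. These are the constants of Vizing and Kőnig. The corresponding ratios are $1+(2+o(1))/\bar d$ and $1+O(\log^2(2\bar d)/\bar d^{6/5})$, and they also bound the integrality gap of the configuration LP.

The second algorithm is simpler, and on bipartite multigraphs its guarantee does not depend on $\mu$.

**Theorem 1.2.** *A deterministic polynomial-time algorithm finds an edge coloring of cost at most*
$$lp(G)+\kappa m+2\sum_v d_v\log_2(2d_v).$$
*Its approximation ratio is $1+O((\kappa+\log 2\bar d)/\bar d)$.*

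Both algorithms rest on a reformulation of the problem that does not mention matchings. Call positive integers $(\tau_e)_{e\in E}$ *feasible deadlines* if, for every vertex $v$ and every $t$, at most $t$ edges at $v$ have $\tau_e\le t$. Let $dl(G)$ be the minimum of $\sum_e\tau_e$ over feasible deadlines.

**Theorem 1.3.** *We have $dl(G)\le opt(G)\le dl(G)+\kappa m$. In particular, $opt(G)=dl(G)$ for bipartite multigraphs.*

The additive term $O(m)$ for simple graphs is best possible up to its constant, unless P = NP. Indeed, $opt(G)\ge m$, so an additive error of $\varepsilon m$ for every $\varepsilon>0$ would contradict APX-hardness.

Measured against $lp(G)$, the term $\kappa m$ cannot be replaced by less than $\kappa m/2$. Take a complete graph on an odd number $n\ge3$ of vertices, with every edge repeated $\mu$ times. Spreading each edge evenly over $\mu(n-1)$ rounds gives $lp(G)\le m(\mu(n-1)+1)/2$. A matching has at most $m/(\mu n)$ edges, so $opt(G)\ge m(\mu n+1)/2$.

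Our results do not improve the known worst-case ratios when $\bar d$ is small, or on non-bipartite multigraphs with $\mu$ comparable to $\bar d$. They also do not cover weighted jobs.

## 2. AN OVERVIEW OF THE MAIN ALGORITHM

A natural way to round the LP is to cut time into blocks, assign the edges to blocks, and color each block. This may waste a round in every block, and each wasted round delays all later jobs. We remove this loss in two steps.

First, we never color blocks separately. The algorithm constructs nested edge sets $F_1\subseteq F_2\subseteq\cdots$, where $F_j$ has maximum degree at most a checkpoint time $b_j$. We insert the edges in this order, using $b_j+\kappa$ colors while inserting $F_j$. An insertion may move an early edge to a late color, but it never makes a color class smaller. Since the cost depends only on the class sizes, the $\kappa$ extra colors are paid for just once.

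Second, we make the rounding errors at the checkpoints smaller than one edge per vertex on average. A discrepancy algorithm gives errors that are polylogarithmic and have small variance in every direction. Each vertex then spreads its error over its edges near the checkpoint. In a simple graph these edges go to distinct neighbors, so the errors that a vertex receives largely cancel.

This cancellation requires the errors to be independent of the edges that carry them. We arrange this by rounding separate groups of edges independently, and correcting the errors of each group with the edges of another.

## 3. FROM NESTED SUBGRAPHS TO SCHEDULES

A color is *missing* at a vertex if no incident edge has it. For an edge set $F$, let $d_F(v)$ be the degree of $v$ in $F$ and let $\Delta(F)$ be the maximum degree. The next proof uses Kőnig's alternating paths and Vizing's fans (see [Stiebitz et al. 2012]), and keeps track of the class sizes.

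**Lemma 3.1.** *Let $e\in F\subseteq E$ and $k\ge\Delta(F)+\kappa$. Given a proper coloring of $F-e$ with colors $1,\ldots,k$, we can find in polynomial time a proper coloring of $F$ with these colors in which no color class is smaller than before.*

*Proof.* We first describe an operation called *joining*. Suppose that $uv$ is uncolored, $\alpha$ is missing at $u$, and $\beta$ is missing at $v$. If $\alpha=\beta$, we give $uv$ this color.

Suppose instead that $\alpha\ne\beta$, and that $u$ and $v$ lie in different components of the subgraph colored $\alpha$ and $\beta$. These components are paths, possibly without edges. The path from $u$ has either as many $\beta$-edges as $\alpha$-edges, or one more. The path from $v$ has the symmetric property. If they have $p$ edges in total, the two colors therefore occur on them $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$ times, in some order.

Together with $uv$, they form one path with $p+1$ edges. We color it alternately, using the color that was more frequent $\lceil (p+1)/2\rceil$ times. The result is proper, and neither class shrinks.

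If $G$ is bipartite, both ends of $e$ miss a color and joining applies. Otherwise a two-colored path between the ends would have even length, and would form an odd cycle with $e$.

Now let $\kappa=\mu$ and $e=uv_0$. We grow a rooted tree on a set $Y$ of neighbors of $u$, starting with $Y=\{v_0\}$ and $e_{v_0}=e$. Suppose that no two vertices of $Y\cup\{u\}$ miss a common color. Then at least $\mu|Y|+1$ distinct colors are missing in $Y$, and all of them appear at $u$. At most $\mu|Y|$ edges join $u$ to $Y$. Hence some edge $uz$ with $z\notin Y$ has a color that is missing at some $v\in Y$. We add $z$ to $Y$ as a child of $v$, and call this edge $e_z$.

The process stops when the most recent vertex $z$ of $Y$ shares a missing color with $u$ or with an earlier vertex of $Y$.

For $v\in Y$ with tree path $v_0,\ldots,v_r=v$, to *shift to $v$* is to give $e_{v_{i-1}}$ the old color of $e_{v_i}$ for $1\le i\le r$, leaving $e_v$ uncolored. A shift preserves properness and all class sizes. Colors that were missing at $u$ or at $v$ remain missing there.

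If $z$ shares a missing color with $u$, we shift to $z$ and color $e_z$. Otherwise $z$ shares a missing color $\beta$ with a unique $v\in Y-z$. Let $\alpha$ be missing at $u$, and let $Q$ be the path colored $\alpha$ and $\beta$ that starts at $u$. Since $v$ and $z$ miss $\beta$, at most one of them lies on $Q$, and then as its other end.

The only edge colored $\alpha$ or $\beta$ that a shift can affect is the $\beta$-edge at $u$. If this edge is $e_w$ for some $w\in Y$, then $w$ is a child of $v$ and $w\ne z$. There are two cases.

- If $v\notin Q$, we shift to $v$. This changes no edge colored $\alpha$ or $\beta$, so joining applies to $e_v$.
- If $v\in Q$, we shift to $z$. Either no edge colored $\alpha$ or $\beta$ changes, or the $\beta$-edge $uw$ is replaced by a $\beta$-edge $uv$. In the latter event, the path $u,w,\ldots,v$ becomes $u,v,\ldots,w$. Either way the component of $u$ keeps its vertex set, which does not contain $z$. So joining applies to $e_z$. □

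**Definition 3.2.** A *chain* consists of integers $0=b_0<b_1<\cdots<b_J$ and edge sets $\emptyset=F_0\subseteq F_1\subseteq\cdots\subseteq F_J=E$ with $\Delta(F_j)\le b_j$. Its *profile* is the function $P$ with $P(b_j)=|F_j|$ that is linear between consecutive $b_j$ and equals $m$ after $b_J$.

**Lemma 3.3.** *Given a chain with profile $P$, we can find in polynomial time an edge coloring of cost at most*
$$\kappa m+\sum_{t=0}^{\infty}\bigl(m-P(t)\bigr).$$

*Proof.* For $j=1,\ldots,J$, insert the edges of $F_j\setminus F_{j-1}$ by Lemma 3.1, using colors $1,\ldots,b_j+\kappa$. After phase $j$, these classes contain $|F_j|$ edges in total, and no class shrinks later. At the end, renumber the classes in non-increasing order of size.

Let $S(t)$ be the number of edges of color at most $t$. Then $S$ is concave, and $S(b_j+\kappa)\ge|F_j|$ for every $j$. Hence $S(t+\kappa)\ge P(t)$ for every integer $t\ge0$. The cost is $\sum_{t\ge0}(m-S(t))$, and each of the first $\kappa$ terms is at most $m$. □

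*Proof of Theorem 1.3.* The colors of a proper coloring are feasible deadlines, so $dl(G)\le opt(G)$. Conversely, feasible deadlines define a chain with $b_t=t$ and $F_t=\{e:\tau_e\le t\}$. For this chain, the sum in Lemma 3.3 equals $\sum_e\tau_e$. □

## 4. AN APPROXIMATION ALGORITHM USING THE ASSIGNMENT LP

An optimal coloring uses at most $\Psi=2\Delta-1$ colors. The *assignment LP* has a variable $x_{et}\ge0$ for each edge $e$ and each round $t\le\Psi$:
$$\begin{aligned}
\text{minimize}\quad&\sum_{e,t}t\,x_{et}\\
\text{subject to}\quad&\sum_t x_{et}=1&&\text{for each edge } e,\\
&\sum_{e\ni v}x_{et}\le1&&\text{for each vertex $v$ and round } t.
\end{aligned}$$
A solution $(x_{Mt})$ of the configuration LP gives a solution of the same value, by $x_{et}=\sum_{M\ni e}x_{Mt}$.

Fix an optimal solution $x$, and set $x_{et}=0$ for $t>\Psi$. Let $\sigma_t=\sum_e x_{et}$ and $S^*(t)=\sigma_1+\cdots+\sigma_t$, extended linearly between integers. Then
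$$lp(G)=\sum_{t=0}^\infty\bigl(m-S^*(t)\bigr).\tag{1}$$
The sequence $\sigma_t$ is non-increasing, since otherwise exchanging two rounds would lower the objective. So $S^*$ is concave.

A vertex $v$ has total load $d_v$ and load at most 1 in each round. Its edges therefore contribute at least $1+\cdots+d_v$ to the objective. As in [Bar-Noy et al. 1998], summing over $v$ gives
$$lp(G)\ge\frac14\sum_v d_v(d_v+1)\ge \frac{m(\bar d+1)}2.\tag{2}$$

We use two rounding tools. The first is derived in the appendix from the Gram–Schmidt walk of Bansal et al. [2018].

**Proposition 4.1.** *Let $J=2^h-1\ge3$, and let each edge of a set $E'\subseteq E$ have a probability distribution $\pi_e$ on $\{1,\ldots,J\}$. In randomized polynomial time, we can choose indices $i(e)\in\{1,\ldots,J\}$ with the following property. For every $j$, the vector $\varepsilon(j)\in\mathbb R^V$ given by*
$$\varepsilon(j)_v=\sum_{e\in E',\,e\ni v}\Bigl(\mathbf 1[i(e)\le j]-\sum_{i\le j}\pi_{ei}\Bigr)$$
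*has mean zero and satisfies $\mathbf E\langle\theta,\varepsilon(j)\rangle^2\le s_j^2\|\theta\|^2$ for all $\theta\in\mathbb R^V$. Here $s_j=C\log^2(2j)$ for an absolute constant $C$.*

The second tool is *dependent rounding* [Gandhi et al. 2006]. Suppose that the edges of a bipartite multigraph have values $z_e\in[0,1]$. Then we can sample, in polynomial time, a subgraph that contains each $e$ with probability $z_e$, and in which every vertex $v$ has degree $\lfloor\sum_{e\ni v}z_e\rfloor$ or $\lceil\sum_{e\ni v}z_e\rceil$.

### 4.1 The randomized rounding algorithm

Divide time into consecutive blocks, where block $j$ has length $2\ell_j$ and $\ell_j=\lceil j^{2/3}\rceil$. Block $j$ ends at $a_j=2(\ell_1+\cdots+\ell_j)$, and its midpoint is the checkpoint $b_j=a_{j-1}+\ell_j$. Put $a_{-1}=a_0=b_0=0$. Note that $a_j$ and $b_j$ are $\Theta(j^{5/3})$.

Let $J$ be the least integer of the form $2^h-1$ with $a_{J-1}\ge\Psi$. Let $y_{ej}$ be the sum of $x_{et}$ over the rounds of block $j$. Thus $y_{eJ}=0$, and we also put $y_{e0}=0$.

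The algorithm is as follows. Steps (iii) and (iv) are performed for each $j=1,\ldots,J-1$, and we omit $j$ from most of their notation.

**(i) The splitting step.** Place each vertex on the left or the right by a fair coin. Let $E_0$ consist of the edges with both ends on the same side. Put every other edge in $E_1$ or $E_2$ by a fair coin. All coins are independent.

**(ii) The sampling step.** Apply Proposition 4.1 independently to $E_0$, $E_1$ and $E_2$. Use $\pi_{ej}=(y_{e,j-1}+y_{ej})/2$ on $E_0$, and $\pi_{ej}=y_{ej}$ on $E_1$ and $E_2$.

**(iii) The correction step.** Define a target value $f_e$ and a tentative value $g_e$ by
$$f_e=\sum_{i<j}y_{ei}+\frac{y_{ej}}2,\qquad
g_e=\begin{cases}1&\text{if } i(e)<j,\text{ or } i(e)=j\text{ and } e\in E_0,\\ 1/2&\text{if } i(e)=j\text{ and } e\notin E_0,\\ 0&\text{if } i(e)>j.\end{cases}$$
The error of group $r\in\{0,1,2\}$ at $v$ is
$$\varepsilon^r_v=\sum_{e\in E_r,\,e\ni v}(g_e-f_e).$$
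Group 1 will correct $\xi^1=\varepsilon^0+\varepsilon^2$, and group 2 will correct $\xi^2=\varepsilon^1$.

Let $W_j=\{v:d_v>b_j\}$. Only these vertices can exceed degree $b_j$. For $r\in\{1,2\}$, let $H_r=\{e\in E_r:i(e)=j\}$, and let $N_r(v)$ be the degree of $v$ in $H_r$. Call $v$ *$r$-active* if $v\in W_j$ and $N_r(v)\ge\ell_j/8$. For $e\in H_r$, put
$$c_e=-\sum_{v\in e,\ v\text{ $r$-active}}\frac{\xi^r_v}{N_r(v)}.$$
Put $c_e=0$ on all other edges. Let $z_e$ be the point of $[0,1]$ nearest to $g_e+c_e$.

**(iv) The dependent rounding step.** The values $z_e$ are integral outside $H_1\cup H_2$, which is bipartite. Round them to an edge set $A_j$ by dependent rounding.

**(v) The trimming step.** Put $A_J=E$. Since $\{e:i(e)<j\}\subseteq A_j\subseteq\{e:i(e)\le j\}$, the sets $A_j$ are nested. List the edges so that each $A_j$ is an initial segment. Let $F_j$ consist of those edges of $A_j$ that, at both of their endpoints, are among the first $b_j$ incident edges in the list.

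**(vi) The coloring step.** The sets $F_j$ are nested and satisfy $\Delta(F_j)\le b_j$. Also $F_J=E$, because $b_J\ge\Delta$. Color this chain by Lemma 3.3.

### 4.2 Analysis

*Outline of the proof.* The intended size of $F_j$ is
$$Q_j=\sum_e f_e=\frac{S^*(a_{j-1})+S^*(a_j)}2 .$$
We first bound the cost of replacing $S^*$ by the interpolation of these numbers (Proposition 4.2). We then fix a checkpoint and study the errors and the graphs that carry them (Propositions 4.3 and 4.4). This lets us bound the overload of a vertex (Lemma 4.5) and the shortfall of $F_j$ (Lemma 4.6). Summing over the checkpoints proves Theorem 1.1.

*Proof details.* Let $P^*$ be the function with $P^*(b_j)=Q_j$ for $0\le j\le J$ that is linear between checkpoints and equals $m$ after $b_J$. Here $Q_0=0$ and $Q_J=m$. The following estimate is proved in the appendix.

**Proposition 4.2.** $\displaystyle\sum_{t=0}^\infty\bigl(S^*(t)-P^*(t)\bigr)=O\Bigl(\sum_v d_v^{4/5}\Bigr)$.

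Now fix $1\le j<J$. Write $\ell,b,s,W$ for $\ell_j,b_j,s_j,W_j$, and put
$$\lambda=s\sqrt{\mu/\ell}.$$
Since $s^2=O(\ell)$, we have $s^2/\ell=O(\lambda)$.

Let $p_v=\sum_{e\ni v}y_{ej}$ be the load of $v$ in block $j$. The LP constraints give
$$p_v\le2\ell,\qquad \sum_{e\ni v}f_e\le b-\Bigl(\ell-\frac{p_v}2\Bigr).\tag{3}$$

**Proposition 4.3.** *Let $r\in\{1,2\}$. Conditioned on the outcome of the splitting step and on $H_r$, the vector $\xi^r$ has mean zero, and $\mathbf E\langle\theta,\xi^r\rangle^2\le2s^2\|\theta\|^2$ for every $\theta$.*

*Proof.* Condition on the splitting step. The vector $\varepsilon^0$ is the vector $\varepsilon(j)$ of Proposition 4.1 for $E_0$. Each of $\varepsilon^1$ and $\varepsilon^2$ is the average of $\varepsilon(j-1)$ and $\varepsilon(j)$ for its own group, where $\varepsilon(0)=0$. So all three have mean zero and second moment at most $s^2\|\theta\|^2$ in direction $\theta$.

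The groups are sampled independently. The graph $H_r$ depends only on group $r$, while $\xi^r$ is a sum of errors of at most two other groups. □

**Proposition 4.4.** *For $r\in\{1,2\}$ and every $v$, we have $\mathbf E[N_r(v)]=p_v/4\le\ell/2$. If $v\in W$ and $p_v\ge\ell$, then $v$ fails to be $r$-active with probability $O(\sqrt{\mu/\ell})$.*

*Proof.* Let $Z=\sum_{e\in E_r,\,e\ni v}y_{ej}$. Each edge lies in $E_r$ with probability $1/4$, so $\mathbf E[Z]=p_v/4$.

The contributions of distinct neighbors of $v$ to $Z$ are independent. The contribution of a neighbor $u$ lies between 0 and $\sum_{e=uv}y_{ej}$, which is at most $\mu$. Hence $\mathrm{Var}(Z)\le\mu p_v\le2\mu\ell$.

Given the splitting step, $N_r(v)-Z=\varepsilon(j)_v-\varepsilon(j-1)_v$ has mean zero and second moment at most $4s^2$. Therefore $N_r(v)$ has mean $p_v/4$ and variance at most $2\mu\ell+4s^2=O(\mu\ell)$.

If $p_v\ge\ell$, Chebyshev's inequality gives $\Pr[N_r(v)<\ell/8]=O(\mu/\ell)$. A probability is at most its square root, so the claim follows. □

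We write $a^+=\max(a,0)$, and use the inequality
$$(a-a')^+\le \frac{a^2}{4a'}\qquad\text{for } a\ge0,\ a'>0.\tag{4}$$

**Lemma 4.5.** *For every $v\in W$,*
$$\mathbf E\Bigl[\Bigl(\sum_{e\ni v}(g_e+c_e)-b\Bigr)^+\Bigr]=O(\lambda).$$

*Proof.* An $r$-active vertex cancels its own error $\xi^r_v$ exactly. Let $\eta^r=0$ if $v$ is $r$-active, and $\eta^r=\xi^r_v$ otherwise. The error that $v$ receives from its neighbors is
$$\rho^r=-\sum_{u\text{ $r$-active}}\frac{m_u\,\xi^r_u}{N_r(u)},$$
where $m_u$ is the number of edges of $H_r$ joining $u$ to $v$. Then
$$\sum_{e\ni v}(g_e+c_e)=\sum_{e\ni v}f_e+\eta^1+\eta^2+\rho^1+\rho^2.\tag{5}$$

Condition on the splitting step and on $H_r$. Then $\rho^r=\langle\theta,\xi^r\rangle$ for a fixed vector $\theta$ with
$$\|\theta\|^2\le\frac{64}{\ell^2}\sum_u m_u^2\le\frac{64\mu N_r(v)}{\ell^2}.$$
Propositions 4.3 and 4.4 give $\mathbf E[(\rho^r)^2]\le64s^2\mu/\ell$. Thus $\mathbf E|\rho^r|\le8\lambda$.

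It remains to account for $\eta^1+\eta^2$. Suppose first that $p_v\ge\ell$. Whether $v$ is $r$-active is determined by $H_r$. So the same two propositions give
$$\mathbf E|\eta^r|\le\sqrt2\,s\,\Pr[v\text{ is not $r$-active}]=O(\lambda).$$
Since $\sum_{e\ni v}f_e\le b$ by (3), the lemma follows from (5).

Suppose instead that $p_v<\ell$. Then (3) leaves a slack of at least $\ell/2$. By (4) and Proposition 4.3,
$$\mathbf E\bigl[(|\eta^1+\eta^2|-\ell/2)^+\bigr]\le\frac{\mathbf E\bigl[(|\xi^1_v|+|\xi^2_v|)^2\bigr]}{2\ell}=O(s^2/\ell)=O(\lambda).$$
The lemma again follows from (5). □

**Lemma 4.6.** $\mathbf E|F_j|\ge Q_j-O(\lambda|W|)$.

*Proof.* The trimming step gives
$$|F_j|\ge|A_j|-\sum_{v\in W}\bigl(d_{A_j}(v)-b\bigr)^+.$$
Given $z$, the degree $d_{A_j}(v)$ has mean $\sum_{e\ni v}z_e$ and is supported on two consecutive integers. Since $b$ is an integer, the function $a\mapsto(a-b)^+$ is linear between them. Hence
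$$\mathbf E\bigl[\,|F_j|\;\big|\; z\,\bigr]\ge\sum_e z_e-\sum_{v\in W}\Bigl(\sum_{e\ni v}z_e-b\Bigr)^+.\tag{6}$$

Let $R=\sum_e|z_e-g_e-c_e|$. Replacing $z$ by $g+c$ changes the right side of (6) by at most $3R$. Only edges with $g_e=1/2$ contribute to $R$. By (4),
$$R\le\sum_e\bigl(|c_e|-\tfrac12\bigr)^+\le\frac12\sum_e c_e^2\le\sum_{r=1}^2\ \sum_{v\text{ $r$-active}}\frac{(\xi^r_v)^2}{N_r(v)}.$$
Proposition 4.3 now gives $\mathbf E[R]\le32|W|s^2/\ell=O(\lambda|W|)$.

The sum $\sum_e(g_e-f_e)=\frac12\sum_v(\xi^1_v+\xi^2_v)$ has mean zero by Proposition 4.3. So does $\sum_{e\in H_r}c_e$ for each $r$, by conditioning on the splitting step and $H_r$. Thus $\mathbf E[\sum_e(g_e+c_e)]=Q_j$. Taking expectations in (6) and applying Lemma 4.5 completes the proof. □

*Proof of Theorem 1.1.* Let $P$ be the profile of the chain built by the algorithm. The sum $\sum_{t\ge0}P(t)$, taken up to $b_J$, is an affine function of $|F_1|,\ldots,|F_{J-1}|$. The coefficient of $|F_j|$ is $(b_{j+1}-b_{j-1})/2=O(\ell_j)$. By Lemma 4.6,
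$$\begin{aligned}
\sum_{t=0}^\infty\mathbf E\bigl[P^*(t)-P(t)\bigr]
&\le O\Bigl(\sqrt\mu\sum_j|W_j|\,s_j\sqrt{\ell_j}\Bigr)\\
&=O\Bigl(\sqrt\mu\sum_v\ \sum_{j:\,b_j<d_v}j^{1/3}\log^2(2j)\Bigr)\\
&=O\Bigl(\sqrt\mu\sum_v d_v^{4/5}\log^2(2d_v)\Bigr).
\end{aligned}$$
The last step uses the fact that $b_j<d_v$ implies $j=O(d_v^{3/5})$.

Combining this with Lemma 3.3, identity (1) and Proposition 4.2, the expected cost is at most
$$lp(G)+\kappa m+O\Bigl(\sqrt\mu\sum_v d_v^{4/5}\log^2(2d_v)\Bigr).$$
On $[1,\infty)$, the function $d^{4/5}(9+\ln d)^2$ is concave and within a constant factor of $d^{4/5}\log^2(2d)$. By Jensen's inequality and $|V|=2m/\bar d$, the last sum is $O(m\log^2(2\bar d)/\bar d^{1/5})$. Every step of the algorithm runs in polynomial time. □

## 5. DETERMINISTIC APPROACH

The cancellation in Lemma 4.5 needs many distinct neighbors, so it weakens when multiplicities are large. We now round the LP directly to feasible deadlines, with a loss that does not depend on $\mu$. The method is iterated rounding with merged constraints, in the tradition of Karmarkar and Karp [1982] and Bansal and Kulkarni [2015].

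Let $2^h\ge\Psi$. For $0\le i\le h$, the *intervals of level $i$* partition $\{1,\ldots,2^h\}$ into consecutive sets of $2^i$ rounds. Each edge $e$ will be *settled* in an interval $I_e$. Initially no edge is settled.

In stage $i=0,\ldots,h$, we form an LP with a variable $y_{eI}\ge0$ for each unsettled edge $e$ and each interval $I$ of level $i$. Let $n(v,I)$ be the number of edges at $v$ already settled in intervals contained in $I$. The constraints are
$$\sum_I y_{eI}=1,\qquad n(v,I)+\sum_{e\ni v}y_{eI}\le2^i.\tag{7}$$
We find a basic solution minimizing $\sum_{e,I}y_{eI}\min I$. Every edge with $y_{eI}=1$ for some $I$ is then settled in $I$. At the end we put $\tau_e=\max I_e$.

*Analysis.* The solution $x$ is feasible in stage 0. Adding the variables of sibling intervals turns the solution of one stage into a feasible solution of the next. Stage $h$ has only one interval, so every edge is eventually settled.

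**Lemma 5.1.** *The numbers $\tau_e$ are feasible deadlines.*

*Proof.* Let $I$ have level $i$. An edge with $I_e\subseteq I$ is settled by the end of stage $i$. By (7), at most $|I|$ such edges meet any one vertex.

The maximal intervals contained in $\{1,\ldots,t\}$ partition this set. If $\tau_e\le t$, then $I_e$ lies in one of them. Summing their lengths shows that at most $t$ edges at a vertex have $\tau_e\le t$. □

**Lemma 5.2.** $\displaystyle\sum_e\tau_e\le lp(G)+2\sum_v d_v\log_2(2d_v)$.

*Proof.* Consider the sum of $\min I_e$ over settled edges, plus the current LP objective over unsettled edges. It starts at $lp(G)$. It does not increase when we optimize, settle edges, or merge intervals. Hence $\sum_e\min I_e\le lp(G)$.

In a basic solution of (7), the number of positive variables is at most the number of equations plus the number of tight vertex constraints. An edge that remains unsettled has at least two positive variables. So the number of such edges is at most the number of tight vertex constraints.

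The left sides of the constraints of $v$ sum to $d_v$. At most $\lfloor d_v/2^i\rfloor$ of them are therefore tight in stage $i$. It follows that at most $\sum_v\lfloor d_v/2^i\rfloor$ edges are settled in stage $i+1$. Each of these has $\tau_e-\min I_e<2^{i+1}$, while edges settled in stage 0 have $\tau_e=\min I_e$. Thus
$$\sum_e(\tau_e-\min I_e)\le\sum_v\sum_{i\ge0}2^{i+1}\lfloor d_v/2^i\rfloor\le2\sum_v d_v(1+\log_2d_v).\qquad\square$$

*Proof of Theorem 1.2.* Apply Lemma 3.3 to the chain $F_t=\{e:\tau_e\le t\}$. The bound on the cost follows from Lemmas 5.1 and 5.2.

For the ratio, let $D=\sum_v d_v^2/(2m)$, so that $D\ge\bar d$. By (2), $lp(G)\ge mD/2$. By Jensen's inequality, $\sum_v d_v\log_2(2d_v)\le2m\log_2(2D)$. The ratio is therefore at most
$$1+\frac{2\kappa+8\log_2(2D)}{D}=1+O\!\left(\frac{\kappa+\log 2\bar d}{\bar d}\right).\qquad\square$$

**Remark.** It remains open whether, for general multigraphs, the term $\kappa m$ can be made polylogarithmic per edge by using the configuration LP. The example in Section 1.1 shows that the assignment LP cannot give such a bound.

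## APPENDIX — Missing Proofs

We use the following result.

**Theorem** [Bansal et al. 2018]. *Given vectors $w_1,\ldots,w_k$ of Euclidean norm at most 1 and a point $\chi^0\in[-1,1]^k$, a randomized polynomial-time algorithm returns $\chi\in\{-1,1\}^k$ such that $Y=\sum_i(\chi_i-\chi^0_i)w_i$ satisfies $\mathbf E[e^{\langle\zeta,Y\rangle}]\le e^{20\|\zeta\|^2}$ for every vector $\zeta$.*

Expanding at $\zeta=0$ gives $\mathbf E[Y]=0$ and $\mathbf E\langle\zeta,Y\rangle^2\le40\|\zeta\|^2$.

Encoding prefixes by a tree of intervals is standard in discrepancy theory. We use an unbalanced tree, so that the bound depends on $j$ rather than on $J$.

**Proof of Proposition 4.1.** Build a binary tree of intervals with root $[1,J]$. For $0\le k<h-1$, the node $[2^k,J]$ has children $[2^k,2^{k+1}-1]$ and $[2^{k+1},J]$. Each interval $[2^k,2^{k+1}-1]$, including the last one, is then halved repeatedly down to singletons. Let $\delta(N)$ be the depth of a node $N$. The leaf $\{j\}$ has depth at most $D_j=2\lfloor\log_2j\rfloor+1$.

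For an edge $e=uv$ and an index $i$, define a vector $\phi(e,i)$ with coordinates indexed by pairs of a vertex and a non-root node. Its entries at $(u,N)$ and $(v,N)$ are $1/\delta(N)$ for every non-root node $N$ containing $i$. All other entries are zero. Then
$$\|\phi(e,i)\|^2\le2\sum_{k\ge1}k^{-2}<4.$$
For a node $N$ with $\pi_e(N)>0$, let $\phi(e,N)$ be the mean of $\phi(e,i)$ under $\pi_e$ conditioned on $i\in N$. Its norm is at most 2.

Every edge starts at the root. In each phase, every edge that is not at a leaf moves to a child of its current node. If only one child has positive $\pi_e$-probability, the edge moves there and its vector does not change.

For each other edge, let $N^-$ and $N^+$ be the children, and let $p$ be the conditional probability of $N^+$. Put
$$w_e=\frac{\phi(e,N^+)-\phi(e,N^-)}4,\qquad\chi^0_e=2p-1.$$
Apply the theorem to all these edges together, and move each $e$ to $N^+$ or $N^-$ according to the sign $\chi_e$. This changes the vector of $e$ by exactly $2(\chi_e-\chi^0_e)w_e$. The leaf that $e$ eventually reaches defines $i(e)$.

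Let $\Phi_k$ be the sum of the vectors of all edges after $k$ phases. Then $(\Phi_k)$ is a martingale. Each increment has conditional second moment at most $160\|\zeta\|^2$ in any direction $\zeta$.

Fix $j$ and $\theta$. The interval $[1,j]$ is a disjoint union of at most $D_j+1$ non-root nodes of depth at most $D_j$. These are the leaf $\{j\}$ and the left siblings of the nodes on its path from the root. Let $\zeta$ have entry $\theta_v\,\delta(N)$ at $(v,N)$ for each of these nodes $N$ and each vertex $v$, and zero elsewhere. Then, for $e=uv$,
$$\langle\zeta,\phi(e,i)\rangle=(\theta_u+\theta_v)\mathbf 1[i\le j],\qquad\|\zeta\|^2\le(D_j+1)D_j^2\|\theta\|^2.$$

After $D_j$ phases, the node of every edge is either contained in $[1,j]$ or disjoint from it. Hence $\langle\theta,\varepsilon(j)\rangle=\langle\zeta,\Phi_{D_j}-\Phi_0\rangle$. This has mean zero. Since martingale increments are orthogonal, its second moment is at most
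$$160\,D_j^3(D_j+1)\|\theta\|^2=O(\log^4(2j))\,\|\theta\|^2.\qquad\square$$

**Proof of Proposition 4.2.** Both functions equal $m$ for $t\ge b_J$. Let $0\le j<J$ and $b_j\le t<b_{j+1}$. The checkpoint $b_j$ is the midpoint of $a_{j-1}$ and $a_j$, and $Q_j$ is the average of $S^*$ at these two points. The same holds for $j+1$. Therefore $P^*(t)=\mathbf E[S^*(X)]$ for a random point $X\in\{a_{j-1},a_j,a_{j+1}\}$ of mean $t$.

On $[a_{j-1},a_{j+1}]$, the slopes of the concave function $S^*$ differ by at most
$$\sum_{k=a_{j-1}+1}^{a_{j+1}}(\sigma_k-\sigma_{k+1}).$$
Comparing $S^*$ with a supporting line at $t$ shows that $S^*(t)-P^*(t)$ is at most $a_{j+1}-a_{j-1}=O(\ell_{j+1})$ times this sum.

There are $O(\ell_{j+1})$ integers $t$ in $[b_j,b_{j+1})$. Each $k$ in the sum satisfies $\ell_{j+1}^2=O(k^{4/5})$, and occurs for at most two values of $j$. Summation by parts gives
$$\sum_{t=0}^\infty\bigl(S^*(t)-P^*(t)\bigr)=O\Bigl(\sum_{k\ge1}k^{4/5}(\sigma_k-\sigma_{k+1})\Bigr)=O\Bigl(\sum_{k\ge1}\omega_k\sigma_k\Bigr),$$
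where $\omega_k=k^{4/5}-(k-1)^{4/5}$ is decreasing in $k$.

Finally, the loads of a vertex $v$ are at most 1 in each round and sum to $d_v$. Hence
$$\sum_k\omega_k\sigma_k=\frac12\sum_v\sum_k\omega_k\sum_{e\ni v}x_{ek}\le\frac12\sum_v\sum_{k\le d_v}\omega_k=\frac12\sum_v d_v^{4/5}.\qquad\square$$
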